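# A short proof of the parsimony limit in module inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the largest number of blocks selected by the minimum description length (MDL) criterion for the stochastic blockmodel scales as $\sqrt N$, where $N$ is the number of nodes and the average degree $k>2$ is fixed. The proof uses one monotone function and the pigeonhole principle. It gives the asymptotic value of Peixoto's limit $B_{\max}$ and shows that this value is attained. It also shows that on every graph, whatever its structure, fewer than $5k\sqrt N$ blocks are selected. The traditional and degree-corrected models are treated together, and the argument carries over to directed graphs.

---

The MDL criterion selects the partition of a network that allows its shortest encoding [1]. Peixoto [2] found that, for the stochastic blockmodel and its degree-corrected variant [3], it resolves at most $B_{\max}\sim\sqrt N$ blocks. This resembles the resolution limit of modularity [4], and it motivated the nested models that avoid it [5].

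The shortest derivations we know are the original one and a later calculation for isolated cliques [6]. Both evaluate the description length on ideal partitions and optimize the resulting formula over the number of blocks. Neither excludes that some other graph is best described by many more blocks. Papamichalis and Ruane [7] prove a related limit for planted partitions under conjugate priors, by comparing the planted blocks with their mergers in pairs. Testing a partition against such mergers goes back at least to Ref. [4].

Here we obtain the whole result by comparing rates. As $\ln B$ grows, the cost of the model rises at a rate that climbs from about $N$ to $N+2E$, where $E$ is the number of edges. An ideal partition repays this cost at rate $E$, which locates $B_{\max}$. An arbitrary partition loses at most $2E\ln2$ when blocks of equal size are merged in pairs, which gives a bound for all graphs. The first comparison is the calculation of Ref. [2], written in the variable $\ln B$. We have not found the second in the literature.

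*The model —* Consider an undirected graph with degrees $k_i$ and average degree $k=2E/N$, divided into $B$ nonempty blocks. Let $w_r$ be the fraction of nodes in block $r$. Count each edge once in each orientation, let $m_{rs}$ be the fraction of oriented edges going from $r$ to $s$, and put $m_r=\sum_s m_{rs}$. Up to a term independent of the partition, the description length is

$$
\Sigma_b=\mathcal L(B)-E\,\mathcal I,\qquad 
\mathcal I=\sum_{rs}m_{rs}\ln\frac{m_{rs}}{x_rx_s}. \tag{1}
$$

The traditional model, $\mathcal I=\mathcal I_t$, has $x_r=w_r$, and the degree-corrected model, $\mathcal I=\mathcal I_c$, has $x_r=m_r$. Terms of zero weight are omitted from all sums. The cost of the model is

$$
\mathcal L(B)=N\ln B+E\,h(M/E),\qquad M=\frac{B(B+1)}2, \tag{2}
$$

with $h(x)=(1+x)\ln(1+x)-x\ln x$. This is Eq. (6) of Ref. [2], which we take as the definition of the criterion. We write $\hat B$ for the number of blocks of any partition that minimizes $\Sigma_b$.

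*MDL bound on detectability —* The condition $\Sigma_b<0$ reads $\mathcal I>(2/k)\ln B+h(M/E)$. The last term vanishes when $B^2/E\to0$, leaving the threshold $k>2\ln B/\mathcal I$ of Ref. [2].

We also need a ceiling on $\mathcal I$. Since $m_{rs}\le m_s$, we have $\mathcal I_c\le-\sum_r m_r\ln m_r\le\ln B$. If $\bar k_r$ is the average degree in block $r$, convexity of $x\ln x$ gives

$$
\mathcal I_t-\mathcal I_c=\frac1E\sum_i k_i\ln\frac{\bar k_{r(i)}}{k}\;\le\;\frac1E\sum_i k_i\ln\frac{k_i}{k}\equiv D, \tag{3}
$$

where $r(i)$ is the block of node $i$. Setting $D=0$ in the degree-corrected case, we obtain for both models

$$
\Sigma_b\ge\Sigma_b'(B)-ED,\qquad \Sigma_b'(B)\equiv\mathcal L(B)-E\ln B. \tag{4}
$$

The constant $D$ does not depend on the partition. As in Ref. [2], $B_{\max}$ is the value of $B$ that minimizes $\Sigma_b'$.

*The largest detectable value of $B$ —* In parts (a) and (b) below, $N\to\infty$ and the average degree tends to a constant $k>2$.

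**Theorem.** *The following hold for both models.*

**(a)** *The function $\Sigma'_b$ strictly decreases up to $B_{\max}$ and strictly increases afterwards, and*

$$
B_{\max}=(\mu+o(1))\sqrt E,\qquad \mu^2\ln\!\left(1+\frac2{\mu^2}\right)=1-\frac2k. \tag{5}
$$

**(b)** *If every component of the graph has $o(\sqrt E)$ edges, then $\hat B=(\mu+o(1))\sqrt E$. For the traditional model we assume also that each component is regular, with degree between $1$ and a constant $K$.*

**(c)** *Every graph with $k\ge1$ has $\hat B<5k\sqrt N$.*

Part (a) is the limit of Ref. [2]. Disjoint unions of cliques with $\lfloor k\rfloor+1$ and $\lfloor k\rfloor+2$ nodes satisfy the hypotheses of (b) and realize any limiting average degree $k>2$. Hence (b) and (c) show that the largest number of blocks that can be selected is $\Theta(\sqrt N)$.

*Proof of (a).* Treat $B$ as real. Since $E\,h(M/E)=\int_0^E\ln(1+M/t)\,dt$, the rate at which the cost grows is

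$$
P(B)\equiv\frac{d\mathcal L}{d\ln B}=N+\left(2-\frac1{B+1}\right)\int_0^E\frac{dt}{1+t/M}. \tag{6}
$$

Both factors are positive and increasing, so $P$ is strictly increasing. For fixed $y>0$,

$$
\frac{P(y\sqrt E)}{E}\to p(y)\equiv\frac2k+\int_0^1\frac{2\,ds}{1+2s/y^2}=\frac2k+y^2\ln\!\left(1+\frac2{y^2}\right).
$$

The function $p$ increases strictly from $2/k<1$ to $2+2/k$, so $p(\mu)=1$ has one solution. Therefore $d\Sigma'_b/d\ln B=P-E$ changes sign exactly once, at $(\mu+o(1))\sqrt E$. ∎

*Proof of (b).* List the components, in order of degree for the traditional model. Cut the list into $B_0=\lceil B_{\max}\rceil$ consecutive runs of $(1+o(1))E/B_0$ edges each, and use the runs as blocks. No edge joins two blocks, so $\mathcal I_c=-\sum_r m_r\ln m_r=\ln B_0-o(1)$. For the traditional model, at most $K$ blocks contain different degrees. Only these contribute to the gap in Eq. (3), each by at most $2m_r\ln K=o(1)$. Thus this partition attains Eq. (4) to within $o(E)$.

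By bounded convergence,

$$
\frac{\Sigma'_b(y\sqrt E)-\Sigma'_b(B_0)}{E}\to F(y)\equiv\int_\mu^y\big(p(z)-1\big)\frac{dz}z, \tag{7}
$$

and $F(y)>0$ for $y\neq\mu$. Fix $0<\varepsilon<\mu$ and apply this at $y=\mu\pm\varepsilon$. By (a) and Eq. (4), every partition with $|B/\sqrt E-\mu|\ge\varepsilon$ is worse than ours by at least a positive constant times $E$. ∎

*Proof of (c).* Take a partition with $B\ge5k\sqrt N$. Pair off blocks having the same number of nodes for as long as possible, and merge each pair. The $u$ unpaired blocks have distinct sizes, so $1+\dots+u\le N$ and $u<\sqrt{2N}$. The new partition has $B'=(B+u)/2$ blocks. We show that it is strictly better.

First, merging lowers $\mathcal I$ by at most $2\ln2$. Let primes refer to the new partition, with $r'$ the block containing $r$. Since $m'_{r's'}\ge m_{rs}$,

$$
\mathcal I-\mathcal I'\le2\sum_r m_r\ln\frac{x'_{r'}}{x_r}\le2\ln2. \tag{8}
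$$

For $x=w$, the last step holds because $w'_{r'}\le2w_r$. For $x=m$, Jensen's inequality bounds the sum by $\ln\sum_r m'_{r'}\le\ln2$, as each new block is counted at most twice.

Second, merging lowers $\mathcal L$ by more than $2E\ln2$. The integral in Eq. (6) lies between $E-E^2/B^2$ and $E$, so $P(B)\ge N+2E-E/B-2E^2/B^2$ for every $B>0$. Using $2E=kN$ and $B\ge5k\sqrt N$, we get

$$
P(B/2)\ge(k+1)N-\frac{\sqrt N}5-\frac{2N}{25}\ge(k+0.72)N.
$$

Also,

$$
\ln\frac B{B'}\ge\ln2-\frac uB\ge\ln 2-\frac{\sqrt2}{5k}\ge\left(1-\frac{0.41}k\right)\ln2.
$$

Since $P$ increases and $B'\ge B/2$,

$$
\mathcal L(B)-\mathcal L(B')\ge(k+0.72)\left(1-\frac{0.41}k\right)N\ln2>kN\ln2=2E\ln2,
$$

where the strict inequality uses $k\ge1$. Together with Eq. (8), this shows that $\Sigma_b$ has decreased. ∎

*Relation to the original derivation —* The proof above needs no planted model and no asymptotic expansion of a likelihood. It also dispenses with three steps of Ref. [2] that do not hold in general.

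1. The function $\Sigma'_b$ is not convex in $B$, since it grows like $(E+N)\ln B$ when $B^2\gg E$. Monotonicity of $P$ takes the place of convexity.
2. The bound $\mathcal I_t\le\ln B$ fails for a large star split into hub and leaves. The constant $D$ repairs it without moving $B_{\max}$.
3. Merging equal ideal blocks gives $\mathcal I_c=\ln B'$ only if $B'$ divides $B$, and a general partition is not ideal to begin with. Equation (8) applies to every partition.

Equation (5) also corrects a slip. The undirected formula in Ref. [2] has $1-1/k$ on the right, whereas its own Eq. (8), and its formula for general penalties, give $1-2/k$.

The consequences drawn there for ideal partitions follow at once. A partition that attains Eq. (4) with $B\le B_{\max}$ beats every partition with fewer blocks. One that attains it with $B>B'\ge B_{\max}$ is beaten by any merger that attains it with $B'$ blocks. The constant $\mu$ cannot, however, replace the constant in (c): there are graphs on which the criterion selects a fixed percentage more than $B_{\max}$ blocks (see Supplemental Material). We do not claim that the constant $5k$ is optimal.

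In summary, the $\sqrt N$ limit follows from the monotonicity of the rate in Eq. (6) and from the fact that a partition has fewer than $\sqrt{2N}$ distinct block sizes. These two facts locate $B_{\max}$, show that it is reached, and bound the number of selected blocks on an arbitrary graph.

---

# Supplemental Material

The proof of the theorem does not depend on this material.

## I. DIRECTED GRAPHS AND OTHER PENALTIES

For directed graphs we keep the convention $k=2E/N$. Now $M=B^2$, and $m_{rs}$ is the fraction of arcs from $r$ to $s$, with marginals $m_r^+$ and $m_s^-$. The denominator in Eq. (1) is $w_rw_s$ or $m_r^+m_s^-$. The proof changes as follows.

* As before, $\mathcal I_c\le\ln B$. Applying Eq. (3) to each marginal gives $D=E^{-1}\sum_i\sum_\pm k_i^\pm\ln(k_i^\pm N/E)$.
* The prefactor in Eq. (6) becomes $2$. Hence $P$ still increases and satisfies the lower bound used in (c). The limit $p(y)$ becomes $p(\sqrt2\,y)$, so $\mu$ is replaced by $\mu/\sqrt2$.
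* In (b), components are weakly connected, and "regular" means that all in- and out-degrees in a component coincide. Complete directed graphs replace cliques as examples.
* In Eq. (8), twice the sum is replaced by one sum for each marginal. Each is at most $\ln2$ for the same reason as before.

Ref. [2] also considers penalties $\mathcal L=E f(B^\alpha/E)+N\ln B$. These have $P=N+\alpha E\,xf'(x)$ with $x=B^\alpha/E$. The equation $P=E$ gives $B_{\max}=(xE)^{1/\alpha}$, where $\alpha xf'(x)=1-2/k$. When $\alpha>0$ and $xf'(x)$ is strictly increasing, a solution is the unique minimum of $\Sigma_b'$.

## II. THE CONSTANT $\mu$ DOES NOT BOUND ALL GRAPHS

We show that the degree-corrected criterion of Eq. (1) can select more than $B_{\max}$ blocks. The example has dense blocks, so it concerns Eq. (1) itself and not the refinements of the entropy available in the dense case.

We use the inequality of Hellman and Raviv [8]: for finite random variables $X$ and $Z$, if every guess of $Z$ from $X$ errs with probability at least $q$, then $H(Z|X)\ge2q\ln2$.

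Fix an integer $a\ge2$ and a small $\delta>0$, and put $y=(1+\delta)\mu$, with $\mu$ taken at $k=2a$. Let the graph consist of $Q/2$ copies of the complete bipartite graph $K_{a,n}$, where $n\to\infty$ and $Q\sim y^2an/2$ is even. Then $k\to2a$ and $Q/\sqrt E\to y$. The $Q$ sides of these copies form a partition with $\mathcal I_c=\ln Q$, and hence with $\Sigma_b=\Sigma'_b(Q)$.

Now take any partition with $B\ne Q$ blocks. Draw a uniformly random oriented edge, let $X$ and $Y$ be the blocks of its tail and head, and let $Z$ be the side containing its tail. Then $Z$ is uniform on $Q$ values, and $X$ and $Y$ are independent given $Z$. The data-processing inequality for mutual information gives $\mathcal I_c=I(X;Y)\le I(X;Z)=\ln Q-H(Z|X)$. Hence

$$
\Sigma_b-\Sigma'_b(Q)\ge\mathcal L(B)-\mathcal L(Q)+E\,H(Z|X). \tag{S1}
$$

If $B>Q$, the right side is positive.

If $3Q/4\le B<Q$, a guess of $Z$ from $X$ takes at most $B$ values. It therefore errs with probability at least $1-B/Q\ge\frac34\ln(Q/B)$, so

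$$
H(Z|X)\ge\tfrac32\ln2\,\ln(Q/B)>1.03\ln(Q/B).
$$

On the other hand, $\mathcal L(Q)-\mathcal L(B)\le P(Q)\ln(Q/B)$, and $P(Q)/E\to p(y)<1.03$ for small $\delta$. The right side of Eq. (S1) is again positive.

If $B<3Q/4$, then for $\delta<1/3$ part (a) and Eq. (4) give $\Sigma_b\ge\Sigma'_b(3Q/4)$. By Eq. (7),

$$
\Sigma'_b(3Q/4)-\Sigma'_b(Q)=E\,\big[F(3y/4)-F(y)+o(1)\big].
$$

This is positive for small $\delta$ and large $n$, because $F$ is continuous and $F(3\mu/4)>0=F(\mu)$.

Therefore $\hat B=Q=(1+\delta+o(1))B_{\max}$.
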